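# The Optimal Time for Sampling Workers in Adaptive Distributed SVRG

Claude

*Autonomous unpublished manuscript*

## Abstract

In every iteration, the adaptive distributed SVRG method of Ramazanli et al. (2020) draws $R$ of $M$ workers in proportion to privately held weights. Their fastest protocol takes time $O(R+\log M)$ when machines pay for each scalar they send or receive. We prove that the optimal time is $\Theta(\log M)$ for every $R$. The lower bound allows randomization, a small probability of error, unlimited helper machines and free broadcast. It holds for the sample alone, and it holds for weights in $\{1,2\}$ if the selected workers must learn their probabilities. If the weights have polylogarithmic length and exact probabilities are not required, the optimal time is $\Theta(\log\min\{R,M\}+\log M/\log\log M)$. Our method also gives tight $\Omega(\log n)$ bounds for randomized parity and maximum finding on queued-write PRAMs.

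## 1. Introduction

Suppose that $M$ workers minimize
$$F(x)=\frac1M\sum_{m=1}^M F_m(x),$$
where only worker $m$ has access to $F_m$. In the ASD-SVRG method of Ramazanli et al. (2020), worker $m$ computes a weight $w_m$ that estimates the change of its gradient since the last snapshot. Then $R$ workers are drawn with probabilities $p_m=w_m/W$, where $W=\sum_m w_m$, and each rescales its gradient difference by $1/(Mp_m)$.

No machine knows all the weights, so every iteration waits for a sampling protocol. Ramazanli et al. give one with running time $O(R\log M)$ and another with running time $O(R+\log M)$. They give no lower bound on the time. We determine how far this time can be improved.

Counting the depth of a communication tree does not answer the question. Silence carries information, and a randomized protocol can use a large fan-in while rarely receiving many messages. Indeed, the OR of $M$ bits can be computed in time $O(\log M/\log\log M)$ (Gibbons et al., 1998). Hence no reduction from OR gives a logarithmic bound.

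**Contributions.**

- First, we prove that weighted sampling needs time $\Omega(\log M)$, even for $R=1$. A known tree protocol matches this for every $R$.
- Second, we give an exact sampler for short weights with expected time $O(\log R+\log M/\log\log M)$, and we show that it is optimal.
- Third, we develop a lower bound method that charges the contention of all rounds to one input distribution through the maximal ergodic inequality. It raises the randomized lower bound for parity under queued writes from $\Omega(\log n/\log\log n)$ to the optimal $\Omega(\log n)$, and gives the same bound for the maximum.

## 2. Related Work

**Importance Sampling:** Xiao & Zhang (2014) sample components in proportion to known Lipschitz constants. Ramazanli et al. (2020) and Zhao et al. (2023) adapt the distribution during the run. Our subject is the cost of drawing the sample.

**Parallel Sampling:** Summing weights up a tree and splitting the sample size binomially on the way down takes logarithmic time (see Hübschle-Schneider & Sanders, 2019). Our faster sampler combines their splitting technique with exponential clocks (Efraimidis & Spirakis, 2006) and the geometrically growing samples of Gibbons et al. (1998).

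**Contention Lower Bounds:** Cook et al. (1986) and Dietzfelbinger et al. (1994) prove logarithmic bounds when write conflicts never occur. For queued writes, MacKenzie & Ramachandran (1998) prove that parity needs time $\Omega(\log n)$ deterministically and $\Omega(\log n/\log\log n)$ with randomization. We know of no earlier logarithmic bound for randomized parity, maximum finding or weighted sampling in this model. The recent bounds of Bender et al. (2026) concern concurrent objects, which is a different setting.

Our one-round argument adapts an idea of Cook et al.: perturbations that separately cause a write can be combined to cause a conflict. It also uses the scaling argument of Bollobás & Thomason (1987). The use of Ramsey's theorem to neutralize numerical values follows Moran et al. (1985).

## 3. Preliminaries

**Notations:** We write $[n]=\{1,\dots,n\}$ and fix $\delta=10^{-4}$. The letter $C$ denotes absolute constants. For a finite set $E$, a random subset with law $\mu_\lambda$ contains each element independently with probability $1-e^{-\lambda}$. The union of independent sets with laws $\mu_\lambda$ and $\mu_\theta$ has law $\mu_{\lambda+\theta}$. An *up-set* is a family closed under taking supersets.

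**Problem Setup:** The nodes are the workers, a server and any number of helpers. They communicate in synchronous rounds, and local computation is free. As in the analysis of Ramazanli et al., a round costs the largest number of scalars that one node sends or receives, and at least $1$. The server may also broadcast one scalar per round at no extra cost.

The running time is the total cost of the rounds. After the last round, the nodes are silent and keep their outputs. For an integer $\tau\ge1$, a protocol *runs in time $\tau$* if, on every input, its running time is at most $\tau$ with probability at least $1-\delta$. By Markov's inequality, expected time $\tau$ implies time $O(\tau)$.

In a *sampler*, worker $m$ starts with $w_m\ge0$, where $W>0$, and outputs its multiplicity $H[m]$. The law of $H$ must be within total variation distance $\delta$ of $\mathrm{Multinomial}(R,p)$. The sampler *reports probabilities* if, with probability at least $1-\delta$, every worker with $H[m]>0$ also outputs $p_m$. Weights are *short* if they lie in $\{0\}\cup[1,2^{(\log M)^c}]$ for a fixed $c$.

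For the lower bounds we give protocols more power. All randomness is in a shared seed. A node's initial state consists of its identity, the seed and at most one input entry. In each round, its state determines which nodes it *reads* and which nodes it *sends to*. Its new state lists its old state, the old states of the nodes it reads, and the old states of the nodes that send to it. A broadcast is simulated by reading the server.

The *load* $\ell_t$ is the largest number of nodes that one node reads, or receives from, in round $t$. There is no charge for being read. In the simulation of an actual protocol, $\ell_t$ is at most the cost of round $t$.

**Motivation:** A fast protocol for OR tests ever larger random samples and stops at the first nonempty one. Each round is expensive on some input, but each input makes only one round expensive. To prove a logarithmic bound we must rule out this behavior. We do so with perturbations that change the answer but preserve the distribution of the loads.

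## 4. Theoretical Results

We first bound the progress of one round, then combine the rounds, and then construct hard inputs. The faster sampler and the main theorem follow. Full proofs are in the appendices.

Fix a deterministic protocol whose inputs are indexed by the subsets of a finite set $E$. Let $\sigma_t(v,y)$ be the state of node $v$ after $t$ rounds on input $y$. Define the up-set
$$D_t(v,y)=\{z\subseteq E:\ \sigma_t(v,y\cup z')\ne\sigma_t(v,y)\text{ for some }z'\subseteq z\}.$$
Call $y$ *$(t,\lambda)$-stable* if $\mu_\lambda(D_t(v,y))\le1/2$ for every $v$. Call the protocol *$(t,\lambda)$-calm* if $Z\sim\mu_\lambda$ contains a $(t,\lambda)$-unstable set with probability at most $1/2$. Calmness persists when $\lambda$ decreases, and it implies that $\emptyset$ is stable.

**Lemma 1.** *Suppose that the protocol is $(t,\lambda)$-calm. Let $0<\theta\le2^{-10}\lambda$, and let $s\ge1$ be an integer with*
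$$\Pr_{X\sim\mu_\theta}[\ell_{t+1}(X)\le s]\ge1/10.$$
*Then the protocol is $(t+1,\theta/(256s))$-calm.*

The scale at which we apply Lemma 1 depends on the seed and on the earlier rounds. We therefore need to control all scales at once. Given $\tau$, let $c_0$ be the indicator that the running time exceeds $\tau$, and put $c_t=(1-c_0)\ell_t$ for $t\in[\tau]$. Then $\sum_{t\ge1}c_t\le\tau$.

**Lemma 2.** *Let a random parameter $\omega$ determine a deterministic protocol that is $(0,\lambda_0)$-calm. Let $\kappa$ be continuous with $a/2\le\kappa(a)\le a$ on $(0,\lambda_0]$, and define*
$$m_t(\omega)=\sup_{0<\lambda\le\lambda_0}\frac1\lambda\int_0^\lambda\mathbb E_{Z\sim\mu_{\kappa(a)}}\sqrt{c_t(Z)}\;da .$$
*Suppose that $\mathbb E m_0^2\le5\delta$ and $\sum_{t=1}^\tau\mathbb E m_t^2\le5\tau$. Then for every node $v=v(\omega)$ and an independent $Z\sim\mu_\theta$,*
$$\Pr[\sigma_\tau(v,Z)\ne\sigma_\tau(v,\emptyset)]\le\frac1{50}+e^{C\tau}\frac{\theta}{\lambda_0}.$$

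We verify these hypotheses for two perturbations: flipping random bits, and raising random entries above all the others.

**Lemma 3.** *Let $n\ge4$. Consider a randomized protocol that runs in time $\tau$ on all inputs in $\{0,1\}^n$, or on all inputs in $\mathbb N^n$. There is a random pair of inputs $(x,x')$, independent of the seed, such that every node $v$ chosen as a function of $x$ and the seed satisfies*
$$\Pr[\sigma_\tau(v,x')\ne\sigma_\tau(v,x)]\le\frac1{50}+\frac{e^{C\tau}}n.\tag{1}$$
*Moreover, the following holds with probability at least $2/5$.*

- *For bits, $x$ and $x'$ have different parities.*
- *For integers, $x$ has a unique largest entry, and its position does not hold a largest entry of $x'$.*

### 4.1 Communication Algorithm

The *tree protocol* sums the weights up a balanced binary tree. On the way down, each vertex splits its number of draws binomially between its children and forwards $W$. For every $R$, this samples exactly and reports probabilities in time $O(\log M)$.

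For short weights we can be faster. Below, a *clock* is a Poisson process that a worker simulates locally. Every stage and every digit uses fresh clocks.

**Algorithm 1: Sampling by growing horizons**

**Input:** short weights, $R\le M$, and $b=\max\{2,\lceil(\log M)^{1/3}\rceil\}$.

1. Find $e=\max_{w_m>0}\lfloor\log_Mw_m\rfloor$ one base-$b$ digit at a time, starting with the most significant. A worker is active if its weight is positive and its earlier digits match those of $e$. Active workers start clocks of rate $1$. Go through the horizons $b^j/M$ for $0\le j\le\lceil\log_bM\rceil$, and then $\infty$. At each horizon, an active worker sends its digit if its clock has rung and the digit beats the current record. The server broadcasts the new record.
2. Worker $m$ starts a clock of rate $w_m$. Go through the horizons $M^{-e-2}b^j$, $j\ge0$. Workers whose clocks have rung send their first ring time. On first receiving any, the server ends the stage and broadcasts the smallest time $A$.
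3. Worker $m$ starts a clock of rate $w_m$. At horizon $2^jRA$, $j\ge0$, each worker with a positive ring count sends it to a uniformly random relay among workers $1,\dots,R$. The relays sum the counts along a binary tree. The server ends the stage once the total is at least $R$.
4. Select $R$ of these rings uniformly without replacement, by hypergeometric splitting down the tree. The relays inform the owners.

**Output:** $H[m]$, the number of selected rings of worker $m$.

**Lemma 4.** *Algorithm 1 samples exactly in expected time $O(\log R+\log M/\log\log M)$.*

Algorithm 1 does not compute $W$, but it can supply an unbiased substitute. Three more runs of Stage 2 give $\widehat W=2/(A_1+A_2+A_3)$. This estimate is independent of $H$ and satisfies $\mathbb E\widehat W=W$ and $\mathbb E\widehat W^2=2W^2$. Using it in place of $W$ keeps the SVRG direction unbiased and doubles the second moment of its correction term.

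### 4.2 Main Theorem

**Theorem 1.** *For $M\ge16$ and every $R\ge1$, the optimal time of a sampler is:*

*(a) $\Theta(\log M)$ for arbitrary weights;*

*(b) $\Theta(\log M)$ if it reports probabilities, even for weights in $\{1,2\}$;*

*(c) $\Theta(\log\min\{R,M\}+\log M/\log\log M)$ for short weights, with the lower bound holding for weights in $\{0,1\}$.*

*Proof Sketch:* In (a), widely separated weights make the sample identify the heaviest worker. In (b), a reported probability reveals the parity of $W$. In (c), one multiplicity reveals the parity of $\min\{R,M\}^{\Omega(1)}$ bits. Lemma 3 applies in each case. The remaining term in (c) needs only Lemma 1, and we include it to complete the picture. Appendix E gives the details. ∎

**Corollary 1.** *Consider a concurrent-read queue-write PRAM with any number of processors. Suppose a randomized algorithm computes the parity of $n$ bits, or a position of the maximum of $n$ integers, within time $\tau$ with probability at least $1-\delta$. Then $\tau=\Omega(\log n)$.*

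## 5. Conclusion

The sampling step of ASD-SVRG takes time $\Theta(\log M)$. The term $R$ in the bound of Ramazanli et al. can be removed, and the term $\log M$ cannot. A faster protocol must both restrict the weights and give up exact probabilities. For short weights, the gain is at most a factor of order $\log\log M$.

The hard weights in Theorem 1(a) come from Ramsey's theorem and are extremely large. We have not located the weight length at which the behavior changes from (c) to (a). We also do not know whether (c) is attainable without broadcast.

## A. Proof of Lemma 1

We begin with two facts about up-sets.

**(F1)** If $\mathcal A$ is an up-set with $\mu_\lambda(\mathcal A)\le1/2$, then $\mu_\theta(\mathcal A)\le2\theta/\lambda$.

This is trivial for $\theta>\lambda$. Otherwise put $k=\lfloor\lambda/\theta\rfloor\ge\lambda/(2\theta)$. Taking a union of $k$ independent sets gives $(1-\mu_\theta(\mathcal A))^k\ge1-\mu_{k\theta}(\mathcal A)\ge1/2$. Hence $\mu_\theta(\mathcal A)\le(\ln2)/k$.

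Say that a random set is *dominated by $\mu_\lambda$* if it lies in each up-set $\mathcal A$ with probability at most $\mu_\lambda(\mathcal A)$. For independent dominated sets, the parameters add under union, as one sees by conditioning on all sets but one.

**(F2)** Order a family $\mathcal F$ of sets, and let $Z\sim\mu_\lambda$. Given that $y$ is the first member of $\mathcal F$ contained in $Z$, the set $Z\setminus y$ is dominated by $\mu_\lambda$.

Indeed, given $y\subseteq Z$, the set $Z\setminus y$ has a product law, and the absence of earlier members is a decreasing event. By the inequality of Harris (1960), conditioning a product law on a decreasing event cannot raise the probability of an increasing event.

**Setup.** Put $\varepsilon=2^{-9}$, $k=128s$ and $\lambda'=\theta/(2k)$. Suppose that the protocol is not $(t+1,\lambda')$-calm. Write
$$X=Z_0\cup Z_1\cup\dots\cup Z_k,$$
where $Z_0\sim\mu_{k\lambda'}$ and $Z_1,\dots,Z_k\sim\mu_{\lambda'}$ are independent. Then $X\sim\mu_\theta$.

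Except with probability at most $2^{-k}$, the set $Z_0$ contains a $(t+1,\lambda')$-unstable set. Let $Y$ be the first one in a fixed order. Let $G$ be the event that every subset of $X$ is $(t,\lambda)$-stable. Calmness and (F1) give $\Pr[G^c]\le\varepsilon$. We will show that, for every possible value $y$ of $Y$,
$$\Pr[G\text{ and }\ell_{t+1}(X)\le s\mid Y=y]\le e^{-4}+1/16.\tag{2}$$
Since $2^{-k}+\varepsilon+e^{-4}+1/16<1/10$, this contradicts the hypothesis.

Condition on $Y=y$. We may assume that $y$ is $(t,\lambda)$-stable, since otherwise $G$ fails. By (F1) and (F2), each fixed node $u$ satisfies
$$\Pr[\sigma_t(u,X)\ne\sigma_t(u,y)]\le\varepsilon.\tag{3}$$
Choose $v$ with $\mu_{\lambda'}(D_{t+1}(v,y))>1/2$. Let $S$ be the set of nodes that send to $v$ in round $t+1$ on input $y$.

**Large load on $y$.** If $v$ reads more than $s$ nodes in this round, then (3) bounds the probability in (2) by $\varepsilon$. If $|S|>2s$, fix $2s+1$ of these senders. For the load on $X$ to be at most $s$, more than half of them must change state. By (3) and Markov's inequality, this has probability at most $2\varepsilon$.

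**Finding new senders.** In the remaining case, let $U$ consist of $v$, the nodes it reads, and $S$. Then $|U|\le4s$, and (F1) gives
$$\mu_{\lambda'}\Big(\bigcup_{u\in U}D_t(u,y)\Big)\le\frac{8s\lambda'}\lambda\le\frac14.$$
If all nodes of $U$ keep their states at time $t$, the state of $v$ at time $t+1$ can change only through a sender outside $S$.

Let $\mathcal F$ be the family of sets $z$ such that some node outside $S$ sends to $v$ in round $t+1$ on input $y\cup z$. Fix one such node $u(z)$ for each $z\in\mathcal F$. By the last two observations and the choice of $v$, each $Z_i$ with $i\in[k]$ contains a member of $\mathcal F$ with probability at least $1/4$.

Let $I$ be the set of these indices. For $i\in I$, let $z_i$ be the first member of $\mathcal F$ in $Z_i$, and put $u_i=u(z_i)$. A Chernoff bound gives
$$\Pr[|I|<k/8]\le e^{-k/32}\le e^{-4}.$$

**Combining the senders.** Call $i\in I$ *lost* if $y\cup z_i$ is $(t,\lambda)$-stable and at least one of the following holds:

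1. $\sigma_t(u_i,X)\ne\sigma_t(u_i,y\cup z_i)$;
2. $u_j=u_i$ for some other $j\in I$.

Condition further on $i\in I$ and $z_i=z$. By (F2), the set
$$X'=(Z_0\setminus y)\cup(Z_i\setminus z)\cup\bigcup_{j\ne0,i}Z_j$$
is dominated by $\mu_\theta$, and $X=y\cup z\cup X'$.

The first alternative implies $X'\in D_t(u(z),y\cup z)$. The second implies $X'\in D_t(u(z),y)$, because $z_j\subseteq X'$ and $u(z)$ sends to $v$ on $y\cup z_j$ but not on $y$. By stability and (F1), index $i$ is lost with probability at most $2\varepsilon$. Hence the probability that at least $k/16$ indices are lost is at most $32\varepsilon=1/16$.

Suppose that $G$ holds, $|I|\ge k/8$, and fewer than $k/16$ indices are lost. The other indices of $I$ give more than $k/16>s$ distinct nodes that send to $v$ on input $X$. This proves (2). ∎

## B. Proof of Lemma 2

Markov's inequality gives $\Pr[m_0>1/4]\le80\delta<1/100$. Fix $\omega$ with $m_0\le1/4$, and put $s_t=1+\lfloor25m_t^2\rfloor$.

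For any $\lambda\le\lambda_0$, draw $a$ uniformly from $[\lambda/2,\lambda]$ and then draw $X\sim\mu_{\kappa(a)}$. By the definition of $m_t$,
$$\Pr[c_0(X)=1]\le2m_0\le\frac12,\qquad\Pr[c_t(X)>s_t]\le\frac{2m_t}{\sqrt{s_t}}\le\frac25.$$
Thus some $\theta'\in[\lambda/4,\lambda]$ satisfies $\Pr_{\mu_{\theta'}}[\ell_t\le s_t]\ge1/10$.

Apply this with $\lambda=2^{-10}\lambda_{t-1}$. Lemma 1 and induction show that the protocol is $(t,\lambda_t)$-calm, where $\lambda_t=\lambda_{t-1}/(2^{20}s_t)$. Moreover,
$$\ln(\lambda_0/\lambda_\tau)\le14\tau+25\sum_{t=1}^\tau m_t^2.$$
The right side has expectation at most $139\tau$, so it exceeds $13900\tau$ with probability at most $1/100$.

Outside an event of probability $1/50$, the empty set is therefore $(\tau,\lambda_0e^{-13900\tau})$-stable. Applying (F1) to $D_\tau(v,\emptyset)$ finishes the proof. ∎

## C. Proof of Lemma 3

We use Wiener's dominated ergodic theorem (Krengel, 1985, Chapter 1). For a bounded, nonnegative, stationary process $\xi$ with piecewise constant paths, it states that
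$$\mathbb E\Big(\sup_{\lambda>0}\frac1\lambda\int_0^\lambda\xi(a)\,da\Big)^2\le4\,\mathbb E\,\xi(0)^2.\tag{4}$$
By conditional Jensen, (4) remains true when $\xi(a)$ on the left is replaced by $\mathbb E[\xi(a)\mid\omega]$.

### C.1 Bits

Let $x$ be uniform, and let $\omega$ consist of $x$ and the seed. Take $E=[n]$, and let $z\subseteq E$ index the input obtained from $x$ by flipping the bits in $z$. Each node starts with at most one bit, so the protocol is $(0,1/4)$-calm.

Now flip every bit at the rings of its own rate-one Poisson process. The resulting input process is stationary and independent of the seed. The set of bits that differ from $x$ at time $a$ has law $\mu_{\kappa(a)}$, where
$$\kappa(a)=a-\ln\cosh a\in[a/2,a]\qquad(a\le1/4).$$
Applying (4) to $\sqrt{c_t}$ along this process gives $\mathbb Em_t^2\le4\,\mathbb Ec_t(x)$. The hypotheses of Lemma 2 follow.

Let $x'$ be indexed by $Z\sim\mu_{1/n}$. Lemma 2 gives (1), and
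$$\Pr[|Z|\text{ is odd}]=\frac{1-(2e^{-1/n}-1)^n}2\ge\frac{1-e^{-2}}2>\frac25.$$

### C.2 Integers

**An invariant array.** Through the seed, $\Phi(x)=(c_0(x),\dots,c_\tau(x))$ is a random array on $\mathbb N^n$ with values in a finite set. For $S=\{s_1<\dots<s_L\}$, let $\Phi_S$ be its restriction to $S^n$, relabeled increasingly as an array on $[L]^n$. There is a random array $\Psi$ on $\mathbb N^n$ such that:

- (i) the law of $\Psi_S$ depends only on $|S|$;
- (ii) for each $L$, the law of $\Psi_{[L]}$ is a limit of laws of arrays $\Phi_S$.

To see this, fix $k$. For each $L\le k$, color the $L$-sets with finitely many colors so that sets of equal color give laws within total variation distance $1/k$. Ramsey's theorem provides an infinite set whose $L$-subsets are monochromatic for every $L\le k$. Restrict $\Phi$ to this set and relabel it increasingly by $\mathbb N$. By compactness, a subsequence of these arrays converges in law as $k\to\infty$. The limit satisfies (i) and (ii). It also inherits $\mathbb Ec_0(x)\le\delta$ and $\sum_{t\ge1}c_t(x)\le\tau$.

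**The perturbation.** Let $Q$ be large, and define blocks $B_j=n+(j-1)Q+[Q]$ for $j\ge1$. Let $\pi$ be an independent uniform permutation of $[n]$, viewed as an input. Put
$$E=[n]\times(B_1\cup\dots\cup B_Q),\qquad\lambda_0=\frac1{2Q^2},\qquad\kappa(a)=a.$$
A set $z\subseteq E$ indexes the input $\pi^z$ with entries
$$\pi^z_i=\max\big(\{\pi_i\}\cup\{q:(i,q)\in z\}\big).$$
Each entry depends on $Q^2$ elements of $E$, so every protocol is $(0,\lambda_0)$-calm.

The quantities $m_t$ are bounded functions of $\pi$ and the cost array on $[n+Q^2]^n$. We first bound them for the array $\Psi$. Fix $t$, and let $\psi$ be the square root of its component $c_t$. Thus $0\le\psi\le\sqrt\tau$.

**A stationary process.** Start from $x^{(0)}=\pi$. Obtain $x^{(u)}$ from $x^{(u-1)}$ by giving a uniformly random position a uniformly random value in $B_u$. This moves a random position to the top of the order, so the relative order of the entries stays uniform.

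All later values increase and exceed the current entries. By (i), given all these choices, the law of $(\psi(x^{(u)}),\psi(x^{(u+1)}),\dots)$ depends only on the relative order of $x^{(u)}$ and the positions chosen afterwards. The sequence $\psi(x^{(u)})$ is therefore stationary. Running it with an independent Poisson clock of rate $|E|$ gives a stationary process $\xi(a)$.

**Comparison with the perturbation.** Define the following means, conditional on $(\Psi,\pi)$. Let $g_u$ be the mean of $\psi(\pi^z)$ when $z$ consists of $u$ independent uniform draws from $E$. For $j_1<\dots<j_u$, let $h(j_1,\dots,j_u)$ be the mean when draw $r$ is uniform in $[n]\times B_{j_r}$. Then $h_u=h(1,\dots,u)$ is the mean of $\psi(x^{(u)})$. We claim that
$$\mathbb E|g_u-h_u|\le\sqrt\tau\,\big(u^2/Q+u\sqrt{2/Q}\big).\tag{5}$$

The draws defining $g_u$ use distinct blocks except with probability at most $u^2/Q$. Given distinct blocks, their mean is an average of the values $h(j_1,\dots,j_u)$. Replace $j_r$ by $r$ for $r=1,\dots,u$ in turn. The indices remain increasing.

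Consider one replacement with $j_r\ne r$. Fix $\pi$, all positions, and the other $u-1$ values. Let $Y_q$ be the value of $\psi$ when the remaining value is $q\in B_r\cup B_{j_r}$. All these $q$ have the same order relations to the fixed values. By (i), there are $\alpha,\beta\ge0$ with $\mathbb EY_q^2=\alpha$ and $\mathbb EY_qY_{q'}=\beta$ for all $q\ne q'$. Hence
$$\mathbb E\Big(\frac1Q\sum_{q\in B_r}Y_q-\frac1Q\sum_{q\in B_{j_r}}Y_q\Big)^2=\frac{2(\alpha-\beta)}Q\le\frac{2\tau}Q.$$
Averaging over the fixed data and summing over the replacements proves (5).

A set with law $\mu_a$ consists of the distinct elements among $\mathrm{Poisson}(a|E|)$ uniform draws. For $a\le\lambda_0$ we have $a|E|\le n$, so
$$\Big|\mathbb E_{Z\sim\mu_a}\psi(\pi^Z)-\mathbb E[\xi(a)\mid\Psi,\pi]\Big|\le\sum_{u\ge0}\frac{n^u}{u!}|g_u-h_u|.$$
The right side does not depend on $a$ and is at most $e^n\sqrt\tau$. By (5), it tends to zero in $L^1$ as $Q\to\infty$, and hence in $L^2$. Together with (4), this yields
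$$\limsup_{Q\to\infty}\mathbb Em_t^2\le4\,\mathbb E\psi(\pi)^2.$$

**Returning to the protocol.** Choose $Q$ so that $\mathbb Em_0^2<5\delta$ and $\sum_{t\ge1}\mathbb Em_t^2<5\tau$ for $\Psi$. By (ii), the same inequalities hold for $\Phi_S$ for some $S$ of size $n+Q^2$. Relabel all values increasingly by $S$.

Apply Lemma 2 with $\omega$ consisting of $\pi$ and the seed, and with $\theta=1/|E|=2\lambda_0/n$. Let $x$ and $x'$ be the relabeled versions of $\pi$ and $\pi^Z$. This gives (1).

With probability $e^{-1/n}-e^{-1}>2/5$, the set $Z$ is nonempty and leaves the position of the maximum of $\pi$ untouched. Some other entry of $x'$ is then strictly larger. ∎

## D. Proof of Lemma 4

Let $N$ be a Poisson process of rate $\rho$, let $t_j=t_0q^j$ with $q>1$, and let $J$ be the first index with $N(t_J)\ge r$. If $T_r$ is the time of ring $r$, then $t_J\le\max\{t_0,qT_r\}$. The strong Markov property gives $\mathbb EN(qT_r)=r+(q-1)\rho\,\mathbb ET_r=qr$. Using also Jensen's inequality,
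$$\mathbb EN(t_J)\le\rho t_0+qr,\qquad\mathbb EJ\le1+\log_q\Big(1+\frac r{\rho t_0}\Big).\tag{6}$$

**Running time.** In Stage 1 there are $O(1)$ digits, because the weights are short. Consider the $k\le M$ active workers with a given digit value. They send only at the first horizon by which one of their clocks has rung, since afterwards the record is at least their digit. By (6), they send at most $1+b+ke^{-k}\le b+2$ messages in expectation. Here $ke^{-k}$ accounts for the infinite horizon. The stage thus takes expected time $O(\log_bM+b^2)=O(\log M/\log\log M)$.

In Stage 2 we have $M^e\le W\le M^{e+2}$. By (6), its expected time is $O(\log_bM+b)$. The variable $WA$ is standard exponential.

In Stage 3, condition on $A$ and apply (6). The expected number of horizons is at most $2+\mathbb E\log_2(1+1/(WA))=O(1)$. Every total before the last is below $R$, and the last has mean at most $3R$.

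Given a total $N$, each relay load $L$ satisfies $\mathbb E\exp(L)\le\exp(2N/R)$. The expected largest relay load is therefore at most $\ln R+2N/R$. Including the passes through the tree, Stages 3 and 4 take expected time $O(1+\log R)$.

**Correctness of sampling.** In the superposed process of Stage 3, the owners of the rings are independent with law $p$. They are also independent of the ring times and of $A$. The stopping rule uses only these times, and Stage 4 selects a uniform $R$-subset of the rings. The selected owners are therefore $R$ independent draws from $p$. ∎

## E. Proofs of Theorem 1 and Corollary 1

The upper bounds follow from the tree protocol and Lemma 4. For the logarithmic lower bounds, it suffices to find a node whose states on the pair from Lemma 3 differ with probability at least $1/3$. Inequality (1) then gives $\tau=\Omega(\log n)$.

**(a)** Take $n=M$ and $w_m=(100RM)^{x_m}$. Let $v$ be the position of the maximum of $x$. An exact sampler gives $H[v]=R$ with probability at least $0.99$. If another entry of $x'$ exceeds $x'_v$, it gives $H[v]=R$ on $x'$ with probability at most $0.01$. In each execution, sampling error and exceeding time $\tau$ cost at most $2\delta$ together. The states of $v$ therefore differ with probability at least $2/5-0.02-4\delta>1/3$.

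**(b)** Take $n=M$ and $w_m=1+x_m$. Let $v$ be the first worker that has output $H[v]>0$ by round $\tau$ on $x$, or worker $1$ if there is none. Except with probability at most $5\delta$, such a worker exists, both executions finish in time, and all reports are correct. In that case, equal states of $v$ imply equal values of $w_v$ and $p_v$, and hence of $W$. This is impossible when the parities differ. The states thus differ with probability at least $2/5-5\delta$.

**(c), first term.** Put $n=\min\{M-1,\lfloor(R/100)^{1/4}\rfloor-1\}$. If $n<4$, the term is bounded by a constant. Otherwise, give the first $n$ workers the weights $x\in\{0,1\}^n$, give worker $M$ weight $1$, and give the others weight $0$.

For an exact sampler, $H[M]\sim\mathrm{Bin}(R,1/(1+|x|))$, where $|x|$ is the number of ones. The possible success probabilities are at least $(n+1)^{-2}$ apart. By Chebyshev's inequality, rounding $H[M]/R$ to the nearest one recovers $|x|$, except with probability at most $(n+1)^4/R\le0.01$. The states of worker $M$ therefore differ with probability at least $2/5-0.02-4\delta$.

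**(c), second term.** Give worker $M$ weight $1$, and let $z\subseteq[M-1]$ be the set of other workers with weight $1$. For every seed the protocol is $(0,1/2)$-calm. Put $K=2^{18}\tau$ and $J=\lfloor\log_K(M-1)\rfloor-1$. We show that $\tau\ge J/2$, which implies $\tau=\Omega(\log M/\log\log M)$. We may assume $J\ge1$.

Call a run *positive* if it ends within time $\tau$ with $H[M]<R$. For $j\in[J]$, a set $Z\sim\mu_{K^{-j}}$ has mean size at least $2^{17}$. The run on $Z$ is thus positive with probability at least $0.99$. Call $j$ *good* for a seed if this probability, given the seed, is at least $1/10$.

With probability at least $1-2\delta$, the seed makes the run on $\emptyset$ end in time with $H[M]=R$. Such a seed has at most $\tau$ good indices. Otherwise, apply Lemma 1 with $s=\tau$ at the first $\tau$ of them. By (F1), the run at the next good index would be positive with probability at most $2^{-9}$, a contradiction. Averaging over $j$ and the seed gives $0.99\le2\delta+1/10+\tau/J$, as required. ∎

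**Corollary 1.** Regard processors and memory cells as nodes, and resolve simultaneous writes by a fixed rule. A PRAM step becomes one reading round and one sending round, each with load at most the cost of the step. Apply Lemma 3 to the output cell. Its states differ with probability at least $2/5-2\delta$, so $\tau=\Omega(\log n)$. ∎
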